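# The Balanced Method of Multipliers: Fixed Penalties and a Sharp Threshold for the Stopping Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately the subproblems of the method of multipliers should be solved when the problem is nonconvex and the penalty is fixed. We stop gradient projection as soon as it meets the balanced test $E_{m,0}\le\theta E_c$ from the analysis of NPASA. To each KKT point with linearly independent active gradients we attach a number $\kappa$, the multiplier slope. For every large penalty, a strict local minimizer with strict complementarity is stable if $\theta>\kappa^2$ and unstable if $\theta<\kappa^2$. The test therefore has to be loose enough. Above the threshold we also obtain global convergence in $O(\varepsilon^{-2})$ gradient steps, with no second-order condition, safeguard, or proximal term. Below it, a problem in two variables defeats every subproblem solver.

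## 1. Introduction

The method of multipliers goes back to Hestenes [13] and Powell [18]. On nonconvex problems, its standard implementations [1, 4] secure convergence by allowing the penalty to grow without bound. A fixed penalty suffices locally under the second-order sufficient condition [9] and, for equality constraints, near a noncritical multiplier [14]. Without such conditions it can fail: Wang, Yin, and Zeng [20, Proposition 1] give a problem in two variables on which the exact method diverges for bounded penalties. The limit point analysis in [3] admits a constant penalty, but by this example no analysis covering exact subproblem solutions can yield convergence from a constraint qualification alone.

A second line of work keeps the penalty fixed by changing the subproblem. With proximal or linearized steps, $O(\varepsilon^{-2})$ complexity is known for linear equations over a polyhedron [21], and for nonlinear equations without inequalities [8, 17]. The analysis of the unmodified subproblem in [16] uses growing penalties and damped multiplier updates.

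In this paper, we keep the classical subproblem and multiplier update, and study the stopping test. Consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in\Omega:=\{x\in\mathbb R^n:Ax\le b\},\tag{1.1}$$

where $\Omega$ is compact and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^\ell$ are $\mathcal C^2$. Diffenderfer and Hager [5] split the squared KKT error into a multiplier error $E_{m,0}$ and a constraint error $E_c=\|h\|^2$. Their convergence theorem for the global step of NPASA [5, Theorem 4.2] assumes that each subproblem ends with

$$E_{m,0}\le\theta E_c\tag{1.2}$$

and that the penalty tends to infinity. Related tests appear in [2, 7, 10, 11]. NPASA takes $\theta\in(0,1)$, but the value of $\theta$ plays no part in that theorem. This raises a question: *for which $\theta$ can the penalty stay fixed?*

We answer it for the method that applies gradient projection until (1.2) first holds.

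1. A KKT point has a *multiplier slope* $\kappa$. Under strict complementarity, it is the norm of an explicit linear map on the kernel of the reduced Hessian (Theorem 2.3).
2. If $\theta>\kappa^2$ at all KKT points, then for every large fixed penalty the squared KKT errors are summable over all gradient steps (Theorem 5.1). Only first-order regularity is assumed.
3. The threshold is exact problem by problem. A strict local minimizer is stable when $\theta>\kappa^2$ and, under strict complementarity, unstable when $\theta<\kappa^2$ (Theorem 6.1).
4. On a problem with $\kappa=1$, no subproblem solver achieves convergence with $\theta<1$ and large bounded penalties (Theorem 6.2).

These results include critical multipliers, which are excluded in [9, 14], and minimizers at which no augmented Lagrangian has a local saddle point. They attain the complexity order of [8, 17, 21] with nonlinear equations and a polyhedron together. To our knowledge, a lower threshold for the subproblem tolerance has not been identified before.

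Section 2 introduces the slope and Section 3 states the algorithm. Section 4 contains the main estimate, which concerns a single subproblem. Sections 5 and 6 use it to prove global convergence and to locate the threshold.

### 1.1. Notation

Gradients are columns, $\nabla h$ is the $\ell\times n$ Jacobian, and $M>0$ bounds $\|\nabla h\|$ on $\Omega$. We write $a_i^\top$ for the rows of $A$, $P$ for the projection onto $\Omega$, $N_\Omega(x)$ for the normal cone, and $\mathcal B_r(x)$ for a closed ball. We set

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x),\qquad \mathcal L_q(x,\lambda)=\mathcal L(x,\lambda)+q\|h(x)\|^2,\qquad \rho=2q.$$

A *KKT pair* $(x^*,\lambda^*)$ has $x^*$ feasible and $-\nabla_x\mathcal L(x^*,\lambda^*)\in N_\Omega(x^*)$. Its active set is denoted by $\mathcal A$ and its inequality multiplier by $\mu^*$. Two assumptions are abbreviated.

- **(LICQ)** The rows of $\nabla h(x)$ and the active rows of $A$ are linearly independent.
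- **(SCS)** $\mu_i^*>0$ for all $i\in\mathcal A$.

## 2. Error Estimators and the Multiplier Slope

Given $x\in\Omega$ and $\lambda$, let $g=\nabla_x\mathcal L(x,\lambda)$ and $y=P(x-g)$. The projection has a multiplier $\mu$ satisfying

$$y-x+g+A^\top\mu=0,\qquad\mu\ge0,\qquad\mu^\top(Ay-b)=0.\tag{2.1}$$

Define nonnegative functions $R$, $E$, and $S$ of $(x,\lambda)$ by

$$R^2=g^\top(x-y),\qquad E^2=R^2+\|h(x)\|^2,\qquad S=\operatorname{dist}(-g,N_\Omega(x)).$$

By [5, Lemma 4.1], $R^2=\|g+A^\top\mu\|^2+\mu^\top(b-Ax)$, which is $E_{m,0}$. Hence $E$ is the estimator $E_0$ of [5], and (1.2) reads $R^2\le\theta\|h\|^2$. The function $E$ is continuous and vanishes exactly at KKT pairs. We first collect some standard properties of projections.

**Lemma 2.1.** *Let $z\in\Omega$, $0<s\le1$, and $d^s=P(x-sg)-x$. Then*

$$\|y-x\|\le R\le S,\tag{2.2}$$

$$g^\top(x-z)\le\min\{S\|x-z\|,\ R^2+R\|x-z\|\},\tag{2.3}$$

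$$-g^\top d^s\ge\max\{\|d^s\|^2/s,\ sR^2\}.\tag{2.4}$$

*Proof.* The projection satisfies $(d^s+sg)^\top(z-x-d^s)\ge0$. The choice $z=x$ gives the first bound in (2.4), and hence $\|y-x\|\le R$. The choice $s=1$ then gives the second bound in (2.3). The choice $z=x+sd^1$ gives

$$-sg^\top d^s-s^2R^2\ge\|d^s\|^2-s(d^s)^\top d^1\ge0,$$

because $\|d^s\|/s$ is nonincreasing in $s$ [12, Proposition 2.1]. For $v\in N_\Omega(x)$ we have $g^\top(x-z)\le(g+v)^\top(x-z)$. This is the first bound in (2.3), and with $z=y$ it yields $R^2\le SR$. ∎

The classical error bound says that the multiplier cannot move unless $E$ grows. We measure how fast it can move while $E$ stays negligible.

**Definition 2.2.** The *multiplier slope* $\kappa(x^*)$ of a KKT pair satisfying (LICQ) is the infimum of all $K>0$ for which there is a constant $C$ such that

$$\|\lambda-\lambda'\|\le K\|x-x'\|+C\big(E(x,\lambda)+E(x',\lambda')\big)\tag{2.5}$$

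for all $(x,\lambda)$ and $(x',\lambda')$ in $\Omega\times\mathbb R^\ell$ sufficiently near $(x^*,\lambda^*)$.

To compute it, let $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ and $J=\nabla h(x^*)$, and consider the system

$$H\xi+J^\top\eta+\sum_{i\in\mathcal A}\zeta_ia_i=0,\qquad J\xi=0,\qquad \mu_i^*a_i^\top\xi=0,\quad \zeta_ia_i^\top\xi\ge0\quad(i\in\mathcal A).\tag{2.6}$$

Let $\hat\kappa$ be the maximum of $\|\eta\|$ over its solutions with $\|\xi\|\le1$. Under (LICQ) the maximum exists and is at most $\|H\|/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest singular value of the matrix of active constraint gradients.

**Theorem 2.3.** *Suppose that (LICQ) holds at a KKT point $x^*$. Then $\kappa(x^*)\le\hat\kappa$, with equality under (SCS).*

*Proof.* Suppose that (2.5) fails for some $K>\hat\kappa$. Then there are two sequences tending to $(x^*,\lambda^*)$ with

$$t_j:=\|\lambda_j-\lambda_j'\|>K\|x_j-x_j'\|+j\big(E(x_j,\lambda_j)+E(x_j',\lambda_j')\big).$$

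Take $(y_j,\mu_j)$ and $(y_j',\mu_j')$ from (2.1). By (2.2), the vectors $y_j-x_j$ and $h(x_j)$ and their primed versions are $o(t_j)$. For large $j$ both inequality multipliers are supported on $\mathcal A$, and by (LICQ) they tend to $\mu^*$. Set

$$(\xi_j,\eta_j,\zeta_j)=(x_j-x_j',\ \lambda_j-\lambda_j',\ \mu_j-\mu_j')/t_j.$$

Subtracting the two copies of (2.1), and the two values of $h$, gives

$$H\xi_j+J^\top\eta_j+A^\top\zeta_j\to0,\qquad J\xi_j\to0.$$

In particular, $\zeta_j$ is bounded. Complementarity in (2.1) gives $(\mu_{ji}-\mu_{ji}')\,a_i^\top(y_j-y_j')\ge0$. For large $j$ it also gives $a_i^\top(y_j-y_j')=0$ whenever $\mu_i^*>0$. A limit point therefore solves (2.6) with $\|\eta\|=1$ and $\|\xi\|\le1/K$. This contradicts $K>\hat\kappa$.

Now assume (SCS) and let $(\xi,\eta,\zeta)$ solve (2.6). For small $t>0$, the point $x^*+t\xi$ lies in $\Omega$ with active set $\mathcal A$. Moreover, $h(x^*+t\xi)=o(t)$ and

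$$\nabla_x\mathcal L(x^*+t\xi,\lambda^*+t\eta)=-\sum_{i\in\mathcal A}(\mu_i^*+t\zeta_i)a_i+o(t).$$

Thus $S=o(t)$ and $E=o(t)$ at this pair. Comparing it with $(x^*,\lambda^*)$ in (2.5) gives $\|\eta\|\le K\|\xi\|$ for every admissible $K$. ∎

Under (SCS), the vector $\xi$ in (2.6) ranges over the kernel of the reduced Hessian, and $\kappa(x^*)$ is the norm of the linear map $\xi\mapsto\eta$. A positive slope then implies that the multiplier is critical in the sense of [15].

The slope vanishes in two familiar cases. Under second-order sufficiency, $\|\lambda-\lambda^*\|\le cE$ near the solution [5, Corollary 2.3], so (2.5) holds for all $K>0$. If $H$ is positive semidefinite, as for convex problems, then (2.6) gives $\xi^\top H\xi\le0$, so that $H\xi=0$ and $\eta=0$.

We will need a uniform version of (2.5).

**Lemma 2.4.** *Let $X\subseteq\Omega$ be compact, and suppose that (LICQ) holds at its feasible points. Then $\kappa$ is upper semicontinuous on the KKT points in $X$, and its supremum $\kappa_X$ over them (zero if there are none) is finite. For each $K>\kappa_X$ there are positive constants $\varepsilon_0,B,C$ such that, for $x,x'\in X$:*

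*(a) $E(x,\lambda)\le\varepsilon_0$ implies $\|\lambda\|\le B$;*

*(b) (2.5) holds whenever $E(x,\lambda)$, $E(x',\lambda')$, and $\|x-x'\|$ are at most $\varepsilon_0$.*

*Proof.* If (a) fails, there is a sequence with $E\to0$, $x_j\to\bar x$, $\|\lambda_j\|\to\infty$, and $\lambda_j/\|\lambda_j\|\to\nu$. Dividing (2.3) by $\|\lambda_j\|$ gives $-\nabla h(\bar x)^\top\nu\in N_\Omega(\bar x)$. This contradicts (LICQ) at the feasible point $\bar x$.

By (a), the KKT pairs over $X$ form a compact set. Multipliers are unique, so they depend continuously on the KKT point. Upper semicontinuity now follows from Definition 2.2, and $\kappa_X<\infty$ follows from Theorem 2.3.

If (b) fails, choose violating pairs for $\varepsilon_0=1/j$ and $C=j$. Along a subsequence both tend to the same KKT pair, whose slope is less than $K$. This is a contradiction. ∎

## 3. The Balanced Method of Multipliers

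> **Algorithm 1.**
>
> **Inputs:** $x_0\in\Omega$, $\lambda_0\in\mathbb R^\ell$, $\theta>0$, $q>0$, $\delta\in(0,1)$, and $0<\bar s\le\min\{1,1/(2qM^2)\}$.
>
> **For** $k=0,1,\dots$
>
> 1. Set $\phi=\mathcal L_q(\cdot,\lambda_k)$, $u_0=x_k$, and $i=1$.
> 2. Set $u_i=P(u_{i-1}-s_i\nabla\phi(u_{i-1}))$, where $s_i$ is the largest of $\bar s,\bar s/2,\dots$ for which $\phi(u_{i-1})-\phi(u_i)\ge\delta\nabla\phi(u_{i-1})^\top(u_{i-1}-u_i)$.
> 3. Set $\pi_i=\lambda_k+2qh(u_i)$.
> 4. If $R(u_i,\pi_i)^2>\theta\|h(u_i)\|^2$, increase $i$ by one and go to line 2.
> 5. Set $(x_{k+1},\lambda_{k+1})=(u_i,\pi_i)$.

We call the work for one value of $k$ a *pass*. A pass may be infinite, and the convergence results allow for this. The *iterates* are the pairs $(u_i,\pi_i)$, $i\ge1$, of all passes.

Within a pass, $g_i,R_i,S_i,E_i$ denote values at $(u_i,\pi_i)$, where $\pi_0$ is also given by line 3. Note that $g_i=\nabla\phi(u_i)$. With $d_i=u_i-u_{i-1}$ and $\Delta_i=\phi(u_{i-1})-\phi(u_i)$, inequality (2.4) gives

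$$\Delta_i\ge\delta\max\{\|d_i\|^2/s_i,\ s_iR_{i-1}^2\}.\tag{3.1}$$

If $\nabla\phi$ is $\Lambda$-Lipschitz on $\Omega$, then every trial step below $2(1-\delta)/\Lambda$ is accepted. For fixed parameters and bounded $\lambda_k$, the steps $s_i$ therefore have a lower bound $s_{\min}>0$.

The following heuristic explains the threshold. A multiplier update raises $\mathcal L_q$ by $2q\|h\|^2$. Half of this is recovered early in the next pass, when feasibility is restored. The other half must have been earned while the violation was building up. During that time $\pi_i$ moved by $2q\|h\|$, so $u_i$ traveled at least about $2q\|h\|/\kappa$. The test was failing, so $\phi$ fell at a rate of at least $\sqrt\theta\,\|h(u_i)\|$ per unit length. The resulting decrease is at least about $(\sqrt\theta/\kappa)\,q\|h\|^2$, which is enough when $\sqrt\theta>\kappa$.

Before making this precise, we show that it suffices to control the errors at the ends of the passes.

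**Lemma 3.1.** *Suppose that $\|\lambda_k\|\le B$ for all $k$ and that $\Sigma:=\sum_{k\ge1}E(x_k,\lambda_k)^2$ is finite. Set $\Phi_0=\mathcal L_q(x_0,\lambda_0)+2q\Sigma$. Then $\mathcal L_q(u_i,\lambda_k)\le\Phi_0$ throughout the run. Every limit point $(\bar x,\bar\lambda)$ of the iterates is a KKT pair, and*

$$\sum_{\text{iterates}}E^2\le\Sigma+c_q\big(\Phi_0-f(\bar x)\big),\qquad c_q=\frac{1+1/\theta}{\delta s_{\min}}.\tag{3.2}$$

*Proof.* The value $\mathcal L_q(u_i,\lambda_k)$ falls by $\Delta_i$ at each step and rises by $2q\|h(x_{k+1})\|^2$ at each update. It is therefore at most $\Phi_0$ minus the decreases made so far. Since it is bounded below, the sum $\mathcal D$ of all decreases is finite.

An iterate that fails the test has $E_i^2\le(1+1/\theta)R_i^2\le c_q\Delta_{i+1}$. Hence $\sum E^2\le\Sigma+c_q\mathcal D$, and limit points are KKT pairs. Along a subsequence tending to $(\bar x,\bar\lambda)$, the value tends to $f(\bar x)$. Thus $\mathcal D\le\Phi_0-f(\bar x)$. ∎

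## 4. Convergence Analysis for a Single Pass

Throughout this section, $X$ is as in Lemma 2.4 and $\theta>\kappa_X^2$. Fix $K\in(\kappa_X,\sqrt\theta)$ with its constants $\varepsilon_0,B,C$, and set $\gamma=\sqrt\theta/K>1$. We call $(x,\lambda)$ *regular* if

$$x\in X,\qquad\|\lambda\|\le B,\qquad\rho E(x,\lambda)\le2B\sqrt{1+\theta}.$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to\infty$. They are uniform over $\bar s$, over passes that start at a regular pair, and over the indices within a pass.

### 4.1. Estimates for One Gradient Step

The threshold depends on the constant in part (b) of the next lemma being asymptotically one. For convex functions, a bound of this kind follows from the sharp decrease estimates in [19].

**Lemma 4.1.** *Suppose that a pass starts at a regular pair $(x,\lambda)$ and that $q$ is large. Then:*

*(a) $\|h(u_i)\|$ and $\|d_i\|$ are $O(\rho^{-1/2})$;*

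*(b) $\Delta_i\ge(1-o(1))S_i\|d_i\|$;*

*(c) if the pass ends at $(x^+,\lambda^+)$ with $x^+\in X$, then this pair is regular.*

*Proof.* Both $\phi(x)$ and $\max_\Omega|\mathcal L(\cdot,\lambda)|$ are $O(1)$. Since $\phi$ decreases, $q\|h(u_i)\|^2$ and $\Delta_i$ are $O(1)$. Part (a) follows from (3.1) and $s_i\le1/(\rho M^2)$.

For (b), write $d=d_i$, $s=s_i$, and $Q=s\rho\nabla h(u_i)^\top\nabla h(u_i)$, so that $0\preceq Q\preceq I$. We have

$$\nabla^2\phi(u)=\nabla^2_{xx}\mathcal L(u,\lambda+\rho h(u))+\rho\nabla h(u)^\top\nabla h(u).$$

By (a), $s\nabla^2\phi=Q+O(\rho^{-1/2})$ on the segment $[u_{i-1},u_i]$. Taylor's formula and (2.4) give

$$s\Delta_i\ge\|d\|^2-\tfrac12d^\top Qd-O(\rho^{-1/2})\|d\|^2.$$

Since $-g_{i-1}-d/s\in N_\Omega(u_i)$, we also have

$$sS_i\le\|s(g_i-g_{i-1})-d\|\le\|(I-Q)d\|+O(\rho^{-1/2})\|d\|.$$

Because $(I-Q)^2\preceq I-Q$,

$$\|(I-Q)d\|\,\|d\|\le\tfrac12\big(\|d\|^2+\|(I-Q)d\|^2\big)\le\|d\|^2-\tfrac12d^\top Qd.$$

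These three inequalities, together with $\|d\|^2\le s\Delta_i/\delta$, prove (b).

For (c), the test and (a) give $E(x^+,\lambda^+)\le\sqrt{1+\theta}\,\|h(x^+)\|\le\varepsilon_0$. Hence $\|\lambda^+\|\le B$ and $\rho\|h(x^+)\|=\|\lambda^+-\lambda\|\le2B$. ∎

### 4.2. Decrease over a Pass

Bounding multiplier changes by primal changes is a standard device for nonconvex splitting methods (see [20, Lemma 3]). Here we apply it along the whole inner path and combine it with the failure of the test.

**Lemma 4.2.** *Suppose that a pass starts at a regular pair $(x,\lambda)$, remains in $X$, and ends at $(x^+,\lambda^+)$. Let $\alpha=\rho\max\{E(x,\lambda),E(x^+,\lambda^+)\}$. Then*

$$\phi(x)-\phi(x^+)\ge q\|h(x)\|^2+\gamma q\|h(x^+)\|^2-o(\alpha^2/\rho).\tag{4.1}$$

*Proof.* The first two terms on the right total at most $\gamma\alpha^2/\rho$. We may therefore assume that $\alpha>0$ and $\phi(x)-\phi(x^+)\le\gamma\alpha^2/\rho$. By Lemma 4.1(c), $\alpha=O(1)$. Let $N$ be the number of steps. By (3.1) and Lemma 4.1(b), there is a constant $c_1$ with

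$$\|d_i\|\le c_1\alpha/\rho,\qquad\sum_{i=1}^NS_i\|d_i\|=O(\alpha^2/\rho).\tag{4.2}$$

Denote the length traveled, the length remaining, and the change in the multiplier by

$$t_i=\sum_{j\le i}\|d_j\|,\qquad\tau_i=t_N-t_i,\qquad\beta_i=\|\pi_i-\lambda\|=\rho\|h(u_i)\|.$$

**Step 1: Decrease while feasibility is restored.** Let $T=\alpha\rho^{-2/3}$. We claim that some index $p\in[1,N]$ satisfies

$$t_p\le T,\qquad R_p=o(\alpha),\qquad g_p^\top(u_p-x)\le o(\alpha^2/\rho).\tag{4.3}$$

If $t_N\le T$, take $p=N$ and use $R_N\le\alpha/\rho$ in (2.3). Otherwise, let $\mathcal I=\{i:\alpha/\rho\le t_i\le T\}$. The first bound in (4.2) gives

$$\sum_{i\in\mathcal I}\frac{\|d_i\|}{t_i}\ge\int_{\alpha/\rho}^{T-c_1\alpha/\rho}\frac{dt}{t+c_1\alpha/\rho}=\tfrac13\log\rho-\log(1+c_1).$$

By the second bound in (4.2), some $p\in\mathcal I$ has $S_pt_p=O(\alpha^2/(\rho\log\rho))$. Since $t_p\ge\alpha/\rho$, it also has $S_p=O(\alpha/\log\rho)$. Now (2.2) and (2.3) give (4.3).

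As $\|h(u_p)\|\le\alpha/\rho+MT$, we have $E_p=o(\alpha)$. Lemma 2.4, applied to $(u_p,\pi_p)$ and $(x,\lambda)$, yields $\|\pi_p\|\le B$ and

$$\beta_p=o(\alpha).\tag{4.4}$$

Since $\phi(u_p)=\mathcal L(u_p,\pi_p)-q\|h(u_p)\|^2$, Taylor's formula gives

$$\begin{aligned}\phi(u_p)&\le\mathcal L(x,\pi_p)+g_p^\top(u_p-x)+O(T^2)\\&\le\mathcal L(x,\lambda)+\beta_p\|h(x)\|+o(\alpha^2/\rho).\end{aligned}$$

Using (4.4) and $\|h(x)\|\le\alpha/\rho$, we obtain

$$\phi(x)-\phi(u_p)\ge q\|h(x)\|^2-o(\alpha^2/\rho).\tag{4.5}$$

**Step 2: The violation builds up slowly.** Call $i\in[p,N]$ *slow* if $i=p$ or $R_i\le\alpha\rho^{-1/2}$. The index $N$ is slow. Every slow index has $E_i=o(\alpha)$: this is known for $p$ and $N$, and the other slow indices fail the test.

By (4.2) and $S_i\ge R_i$, the steps after $p$ that end at indices which are not slow have total length $O(\alpha\rho^{-1/2})$. For large $\rho$, consecutive slow indices are therefore within path length $\varepsilon_0/2$ of each other.

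Let $i$ be slow with $K\tau_i\le\beta_N$, and recall that $\beta_N\le2B$. Starting from $i$, move repeatedly to the first slow index that is at least $\varepsilon_0/2$ farther along the path, or to $N$ if there is none. This joins $i$ to $N$ by at most $1+4B/(K\varepsilon_0)$ links, each of length at most $\varepsilon_0$. Summing Lemma 2.4(b) over the links gives

$$\|\pi_i-\lambda^+\|\le K\tau_i+o(\alpha).$$

Hence there is a number $\tilde\beta=\beta_N-o(\alpha)$, with $\tilde\beta\le\beta_N\le\alpha$, such that

$$\beta_i\ge\tilde\beta-K\tau_i\quad\text{for every slow }i.\tag{4.6}$$

For slow indices with $K\tau_i>\beta_N$, this holds because the right side is negative.

**Step 3: Decrease while the test fails.** For $p<i<N$ we have

$$S_i\ge R_i\ge\frac{\sqrt\theta}{\rho}\,(\tilde\beta-K\tau_i)_+.$$

For slow $i$, this follows from $R_i>\sqrt\theta\,\beta_i/\rho$ and (4.6). For the other indices, it follows from $R_i>\alpha\rho^{-1/2}$ once $\rho\ge\theta$. If $p<N$, Lemma 4.1(b) therefore gives

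$$\phi(u_p)-\phi(x^+)\ge(1-o(1))\frac{\sqrt\theta}{\rho}\int_{\tau_{N-1}}^{\tau_p}(\tilde\beta-K\tau)_+\,d\tau.$$

Here $\tau_{N-1}=o(\alpha)$ by (4.2), while $K\tau_p\ge\beta_N-o(\alpha)$ by (4.4) and (4.6). The integral is thus at least $\beta_N^2/(2K)-o(\alpha^2)$. Since $\beta_N^2/(2\rho)=q\|h(x^+)\|^2$,

$$\phi(u_p)-\phi(x^+)\ge\gamma q\|h(x^+)\|^2-o(\alpha^2/\rho).\tag{4.7}$$

If $p=N$, then (4.7) follows directly from (4.4). Adding (4.5) and (4.7) proves (4.1). ∎

The surplus $\gamma-1$ produces a merit function similar to the exact augmented Lagrangians of [6]:

$$V(x,\lambda)=\mathcal L(x,\lambda)+\sigma qE(x,\lambda)^2,\qquad\sigma=\frac{\gamma-1}{3(1+\theta)}.$$

**Corollary 4.3.** *For all large $q$, every pass as in Lemma 4.2 satisfies*

$$V(x^+,\lambda^+)\le V(x,\lambda)-\sigma qE(x^+,\lambda^+)^2.$$

*Proof.* Write $E$ and $E_+$ for the two errors. We have

$$\phi(x)=\mathcal L(x,\lambda)+q\|h(x)\|^2,\qquad\phi(x^+)=\mathcal L(x^+,\lambda^+)-q\|h(x^+)\|^2.$$

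The test gives $(\gamma-1)\|h(x^+)\|^2\ge3\sigma E_+^2$. For large $q$, the remainder in (4.1) is at most $\sigma q(E^2+E_+^2)$. Thus

$$\mathcal L(x,\lambda)-\mathcal L(x^+,\lambda^+)\ge2\sigma qE_+^2-\sigma qE^2,$$

which is the assertion. ∎

## 5. Global Convergence with a Fixed Penalty

It remains to bring an arbitrary starting pair into the regular region.

**Theorem 5.1 (Global Convergence Theorem).** *Fix $x_0\in\Omega$, $\lambda_0$, and $\delta$, and suppose that:*

*(H1) (LICQ) holds at every feasible point.*

*(H2) Every stationary point $x$ of $\|h\|^2$ over $\Omega$ with $\|h(x)\|\le\|h(x_0)\|$ is feasible.*

*If $\theta>\kappa_\Omega^2$, then there is $q_0$ such that, for every $q\ge q_0$, the iterates of Algorithm 1 are bounded and*

$$\sum_{\text{iterates}}E^2<\infty.$$

*In particular, every limit point is a KKT pair, and only $O(\varepsilon^{-2})$ gradient steps produce an iterate with $E>\varepsilon$.*

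*Proof.* Apply Section 4 with $X=\Omega$, enlarging $B$ so that $\|\lambda_0\|\le B$.

**Case 1: The first pass is infinite.** Lemma 3.1 applies with $\Sigma=0$.

**Case 2: The first pass ends.** Since $\phi$ decreases, $\|h(x_1)\|^2\le\|h(x_0)\|^2+O(1/q)$. We claim that $h(x_1)\to0$ as $q\to\infty$, uniformly in $\bar s$. Otherwise, along some sequence of runs with $q\to\infty$, the point $x_1$ tends to $\bar x$ with $0<\|h(\bar x)\|\le\|h(x_0)\|$. The test keeps $R(x_1,\lambda_1)$ bounded. Dividing (2.3) by $\rho$ therefore gives

$$h(\bar x)^\top\nabla h(\bar x)(\bar x-z)\le0\quad\text{for all }z\in\Omega,$$

contrary to (H2).

For large $q$ it follows that $E(x_1,\lambda_1)\le\varepsilon_0$. As in the proof of Lemma 4.1(c), the pair $(x_1,\lambda_1)$ is regular, and by that lemma so are all later pairs $(x_k,\lambda_k)$. Since $V$ is bounded below on regular pairs, Corollary 4.3 gives $\Sigma<\infty$. Lemma 3.1 completes the proof. ∎

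Assumption (H2) is automatic when $x_0$ is feasible. In that case the proof shows that $q_0$ depends only on $\theta$, $\delta$, $\|\lambda_0\|$, the constants $K,\varepsilon_0,B,C$, and bounds for $f$, $h$, and their first two derivatives.

A loose test is therefore useful on nondegenerate problems as well. Take $x=(v,w)\in[-1,1]^2$, $h=w$, and $f=vw+\tau v^2/2$ with $0<\tau\le1$. The solution $x^*=0$ is a local minimizer of $\mathcal L_q(\cdot,\lambda^*)$ only when $q\ge1/(2\tau)$. On the other hand, $E\le1/3$ implies $|v+\lambda|\le E$ by (2.2), so Lemma 2.4 holds with $K=C=1$, $\varepsilon_0=1/3$, and $B=2$ for every $\tau$. With $\theta>1$ and a feasible start, one penalty serves the whole family.

## 6. Sharpness of the Threshold

### 6.1. Stability of a Local Minimizer

For given parameters, call a KKT pair *stable* if, for each of its neighborhoods, every run started sufficiently near the pair has all its iterates in that neighborhood.

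**Theorem 6.1 (Threshold Theorem).** *Let $x^*$ be a strict local minimizer of (1.1) satisfying (LICQ), with multiplier $\lambda^*$ and slope $\kappa$.*

*(i) If $\theta>\kappa^2$, then $(x^*,\lambda^*)$ is stable for all large $q$. Runs started near it have $\sum E^2<\infty$, and they converge to it if $x^*$ is an isolated KKT point.*

*(ii) If (SCS) holds and $\theta<\kappa^2$, then $(x^*,\lambda^*)$ is unstable for all large $q$.*

*Proof.* Write $f^*=f(x^*)$.

**Case 1: $\theta>\kappa^2$.** Choose $r_0$ so that, in $\mathcal B_{r_0}(x^*)$, the inequalities outside $\mathcal A$ are strict, (LICQ) holds on $\Omega$, and $f>f^*$ at all other feasible points. Let $X=\Omega\cap\mathcal B_r(x^*)$ with $r<r_0$. By Lemma 2.4, $\kappa_X^2<\theta$ for small $r$, so Section 4 applies.

We first bound $V$ from below. The Lyusternik–Graves theorem states that if a $\mathcal C^1$ map $G$ has a surjective derivative at $x^*$, then for $x$ near $x^*$ and $e$ near $G(x^*)$ there is $z$ with $G(z)=e$ and $\|z-x\|\le c\|G(x)-e\|$. Apply it to $G(x)=(h(x),A_{\mathcal A}x)$. After reducing $r$, each $x\in X$ has a feasible point $z\in\mathcal B_{r_0}(x^*)$ with

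$$A_{\mathcal A}z=A_{\mathcal A}x,\qquad\|z-x\|\le c\|h(x)\|.$$

If $(x,\lambda)$ is regular and $q$ is large, then $y\in\mathcal B_{r_0}(x^*)$ in (2.1), so $\mu$ is supported on $\mathcal A$. Hence $g^\top(z-x)=(x-y)^\top(z-x)=O(E^2)$. For large $q$, this gives

$$f^*\le\mathcal L(z,\lambda)\le\mathcal L(x,\lambda)+O(E^2)\le V(x,\lambda).\tag{6.1}$$

Next we confine the run to $X$. Let $Z=\{u\in X:\|u-x^*\|\ge r/2\}$. Since $f>f^*$ at the feasible points of this compact set, there is $\nu>0$ such that, for large $q$,

$$\mathcal L_q(u,\lambda)\ge f^*+3\nu\quad\text{for all }u\in Z\text{ and }\|\lambda\|\le B.$$

Suppose that

$$(x_k,\lambda_k)\text{ is regular},\qquad\|x_k-x^*\|<r/2,\qquad V(x_k,\lambda_k)\le f^*+\nu.\tag{6.2}$$

Then $\phi(x_k)\le f^*+\nu+O(1/q)$, so the pass never enters $Z$. By Lemma 4.1(a) its steps are shorter than $r/2$, so it stays within distance $r/2$ of $x^*$. If the pass ends, Lemma 4.1(c) and Corollary 4.3 give (6.2) for $k+1$.

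Now fix a large $q$. Condition (6.2) holds for $k=0$ when the starting pair is near $(x^*,\lambda^*)$. By Corollary 4.3 and (6.1),

$$\sigma q\Sigma\le V(x_0,\lambda_0)-f^*.$$

Lemma 3.1 thus applies, with $f(\bar x)\ge f^*$. As the starting pair tends to $(x^*,\lambda^*)$, we have $\Sigma\to0$ and $\Phi_0\to f^*$. Hence $\sum E^2\to0$ by (3.2).

Take any sequence of starting pairs tending to $(x^*,\lambda^*)$, and select one iterate from each run. The selected iterates are bounded, and each of their limit points is a KKT pair over $X$. Since $\mathcal L_q(u_i,\lambda_k)\le\Phi_0$, its objective value is at most $f^*$, so it equals $(x^*,\lambda^*)$. This proves stability. If $x^*$ is an isolated KKT point, convergence follows from stability and Lemma 3.1.

**Case 2: $\theta<\kappa^2$.** We show that the first pass can leave $x^*$ along a direction of negative curvature without meeting the test. Take $\lambda_0=\lambda^*$, and let $\Pi$ be the orthogonal projector onto $F=\ker A_{\mathcal A}$. By (LICQ) and (SCS), for $u=x^*+z$ with $z\in F$ small and for $0<s\le1$,

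$$P(u-s\nabla\phi(u))=u-s\Pi\nabla\phi(u),\qquad R(u,\lambda^*+\rho h(u))=\|\Pi\nabla\phi(u)\|.$$

Let $W$ be the symmetric operator $\Pi(H+\rho J^\top J)$ on $F$, and let $-\omega$ be its least eigenvalue. For fixed $\rho$ and $z\to0$,

$$\Pi\nabla\phi(u)=Wz+o(\|z\|),\qquad\phi(u)=f^*+\tfrac12z^\top Wz+o(\|z\|^2).\tag{6.3}$$

By Theorem 2.3, system (2.6) has a solution with $\|\xi\|=1$ and $\|\eta\|=\kappa$. By (LICQ), there is $v\in F$ with $Jv=\eta$. Then $\xi^\top H\xi=0$ and $v^\top H\xi=-\kappa^2$, so

$$(\xi+v/\rho)^\top W(\xi+v/\rho)=-\kappa^2/\rho+O(\rho^{-2}).$$

Thus $\rho\omega\ge\kappa^2-O(1/\rho)$.

Choose $K>\kappa$ and $\epsilon\in(0,1/2)$ with $\sqrt\theta K<(1-2\epsilon)\kappa^2$, and take $C$ from Definition 2.2. If $z\ne0$ is small and $u$ meets the test, then comparison with $(x^*,\lambda^*)$ in (2.5) gives

$$\rho\|h(u)\|\le K\|z\|+C\sqrt{1+\theta}\,\|h(u)\|.$$

For every large $\rho$, meeting the test therefore implies

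$$R\le\frac{\sqrt\theta K}{\rho-C\sqrt{1+\theta}}\,\|z\|<(1-2\epsilon)\,\omega\|z\|.\tag{6.4}$$

Fix such a $\rho$. We use the classical invariant cone argument for instability. Split $z=z^-+z^0+z^+$ according to the eigenvalues of $W$ that equal $-\omega$, lie in $(-\omega,\omega)$, and are at least $\omega$. Let $\omega'\in[0,\omega)$ bound the moduli of the middle group, and define

$$\mathcal K=\{z\in F:\ \|z^0\|\le\epsilon\|z^-\|,\ \phi(x^*+z)<f^*\}.$$

For small $z\in\mathcal K$, (6.3) gives $\|z^+\|^2\le\|z^-\|^2+\|z^0\|^2+o(\|z\|^2)$, and hence $\|z\|\le2\|z^-\|$. It also gives

$$R\ge\omega\|z-z^0\|-o(\|z\|)\ge(1-2\epsilon)\,\omega\|z\|.$$

By (6.4), the test fails at $x^*+z$. A step of size $s$ leads to a point $x^*+\hat z$ with

$$\|\hat z^-\|\ge\big(1+s\omega-s\,o(1)\big)\|z^-\|,\qquad\|\hat z^0\|\le\big(\epsilon(1+s\omega')+s\,o(1)\big)\|z^-\|,$$

where $o(1)$ refers to $z\to0$. Since $\phi$ decreases and $\omega'<\omega$, there is a radius $r_1>0$ with the following property. If $z\in\mathcal K$ and $\|z\|\le r_1$, then the test fails, $\hat z\in\mathcal K$, and $\|\hat z^-\|\ge(1+s_{\min}\omega/2)\|z^-\|$.

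Every sufficiently small eigenvector for $-\omega$ lies in $\mathcal K$. Hence there are starting points arbitrarily near $x^*$ whose first pass leaves $\mathcal B_{r_1}(x^*)$. ∎

The bound on $\omega$ does not involve $\theta$. Under (SCS) with $\kappa>0$, it shows that $x^*$ is not a local minimizer of $\mathcal L_q(\cdot,\lambda^*)$ over $\Omega$ for large $q$, and hence for any $q$. Part (i) says that stopping early makes this point stable nevertheless.

### 6.2. Failure of Every Subproblem Solver

Instability leaves open whether the iterates return, or whether a different solver could do better. Both possibilities can be excluded for

$$\min\ vw+\tfrac14v^4\quad\text{s.t.}\quad w=0,\quad x=(v,w)\in[-1,1]^2,\tag{6.5}$$

a variant of the example in [20] with a unique minimizer. The only KKT pair is the origin, and (H1) and (H2) hold. Theorem 2.3 gives $\kappa=1$. By Theorem 5.1, for each $\theta>1$ and each starting pair, Algorithm 1 converges to the solution for all large $q$.

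**Theorem 6.2.** *For problem (6.5), let $\theta\in(0,1)$ and $\lambda_0\ne0$. There are $q_0,c>0$ with the following property. Suppose that, for all $k\ge1$,*

$$x_k\in\Omega,\qquad\lambda_k=\lambda_{k-1}+2q_kh(x_k),\qquad R(x_k,\lambda_k)^2\le\theta\|h(x_k)\|^2,\qquad q_0\le q_k\le\bar q.$$

*Then $E(x_k,\lambda_k)\ge c\,\bar q^{-3/2}$ for all $k\ge1$.*

*Proof.* Here $g=(w+v^3,\ v+\lambda)$. Let $B=\max\{2,|\lambda_0|\}$, and suppose that $|\lambda_{k-1}|\le B<\lambda_k$. Then $w_k>0$ and $v_k+\lambda_k>1$. The second component of $x_k-P(x_k-g)$ exceeds one, so $R>1$ by (2.2), and the test fails. By symmetry and induction, $|\lambda_k|\le B$ for all $k$.

It follows that $E(x_k,\lambda_k)\le\sqrt2\,B/q_0$ for $k\ge1$. For large $q_0$, these pairs therefore lie in any prescribed neighborhood of the origin. There $R=\|g\|$, and the test implies

$$|w_k+v_k^3|\le\sqrt\theta\,|w_k|,\qquad|v_k+\lambda_k|\le\sqrt\theta\,|w_k|.$$

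The first inequality gives $v_kw_k\le0$ and $|v_k|^3/2\le|w_k|\le|v_k|^3/(1-\sqrt\theta)$. In a small enough neighborhood, the second then gives $|v_k+\lambda_k|\le|v_k|/2$. Hence there are $c_1,c_2>0$, depending only on $\theta$, with

$$\lambda_kw_k\ge0,\qquad c_1|\lambda_k|^3\le|w_k|\le c_2|\lambda_k|^3.$$

Let $m=(2c_2\bar q)^{-1/2}$, and take $q_0$ so large that $m\le|\lambda_0|$. If $|\lambda_k|\le m$, then $2q_k|w_k|\le|\lambda_k|$, so $\lambda_{k-1}=\lambda_k-2q_kw_k$ lies between $0$ and $\lambda_k$. Thus $|\lambda_k|\ge\min\{m,|\lambda_{k-1}|\}$ in all cases. By induction $|\lambda_k|\ge m$, and so $E(x_k,\lambda_k)\ge|w_k|\ge c_1m^3$. ∎

The theorem covers exact subproblem solutions, and a safeguard $\bar\lambda\ge B$ would never be active. The requirement in [5, Theorem 4.2] that the penalty tend to infinity therefore cannot be removed for any $\theta$ in the range $(0,1)$ used by NPASA.

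## 7. Conclusion

In this paper, we showed that the parameter in the balanced test decides whether a large fixed penalty suffices. The critical value is the square of the multiplier slope. It is zero for convex problems and under second-order sufficiency, which explains why the classical theory does not detect it. When it is positive, the subproblems must be stopped sufficiently early.

We have not settled the boundary case $\theta=\kappa^2$, or instability without strict complementarity. The bound $q_0$ is not explicit, and the convergence results concern gradient projection. It would be useful to find the corresponding threshold when the subproblems are solved by an active set method such as PASA.
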